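# The exact approximation ratio of the greedy algorithm with withdrawals for large k

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted $k$-set cover problem asks for a cheapest cover of a ground set by given sets of size at most $k$. The greedy algorithm has approximation ratio $H_k=\sum_{i=1}^k 1/i$. Hassin and Levin improved this to $H_k-\frac{k-1}{8k^9}$ by allowing the algorithm to withdraw a chosen set whenever this beats the best greedy step by a factor $\alpha=1-1/k^3$. We prove that for every $k\ge 900$ the ratio of their algorithm is exactly $H_k-(H_k-1)/k^3$. For the same values of $k$, the natural choice $\alpha=1$ has ratio exactly $H_k$, so the whole improvement depends on the factor $\alpha$. A better choice of $\alpha$ gives $H_k-\Theta(\log k/k)$. We show that this is the limit of the method, for every $\alpha\in(0,1]$ and every constant number of withdrawn sets per step.

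## 1 Introduction

An instance of the WEIGHTED $k$-SET COVER PROBLEM consists of a finite set $E$ and a collection $\mathcal F$ of subsets of $E$. Each $S\in\mathcal F$ has at most $k$ elements and a cost $c_S>0$. We seek a sub-collection of minimum total cost whose union is $E$.

Chvátal [1], following Johnson [8] and Lovász [9], showed that the ratio of the greedy algorithm is $H_k$. The hardness results of Feige [3] and Trevisan [10] leave room for improvement only in lower-order terms. With unit costs one can save an additive constant [2, 5].

For general costs, the first improvement was the *greedy algorithm with withdrawals* (GAWW) of Hassin and Levin [7]. It may replace one set of its partial solution by several others, provided that the added cost per newly covered element is less than $\alpha=1-1/k^3$ times that of the best greedy step. Hassin and Levin proved the bound $H_k-\frac{k-1}{8k^9}$ and gave an instance of ratio about $1.598$ for $k=3$. They left the true ratio open, and they proposed withdrawing up to $\ell$ sets at a time.

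Gupta, Lee and Li [6] later obtained $H_k-\Omega(\log^2k/k)$ by non-oblivious local search. They also gave matching examples for local search under a class of potentials. Those examples do not concern GAWW, and we know of no earlier lower bound designed for GAWW with general $k$.

In this paper we determine how far the withdrawal method goes. Write $\alpha=1-\delta$. As in [7], ties that the algorithm leaves open are resolved in the worst way.

- For $k\ge900$ and $0\le\delta\le\frac1{24k+17}$, the ratio with single withdrawals is exactly $H_k-\delta(H_k-1)$. This gives $H_k-(H_k-1)/k^3$ for the algorithm of [7], and $H_k$ for $\alpha=1$. The upper bound holds for every $k\ge2$ in this range of $\delta$.
- For $k\ge63$, every $\alpha\in(0,1]$ and every $\ell$, the ratio is at least $H_k-9H_k/k$. It equals $H_k$ if $\delta\ge2H_k/k$.

Thus the best possible saving is of order $\log k/k$, and $\ell=1$, $\delta=\frac1{25k}$ attains this order. In particular, for large $k$ no choice of $\alpha$ and $\ell$ matches the guarantee of [6].

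**Paper overview:** Section 2 describes the algorithm. Section 3 proves the upper bound, and Section 4 constructs matching instances. Section 5 gives the lower bounds for arbitrary $\alpha$ and $\ell$. Section 6 discusses what remains open.

## 2 The greedy algorithm with withdrawals

We state the algorithm of [7] with $\alpha\in(0,1]$ as a parameter. Let $U$ be the set of uncovered elements, and put $w(S)=|S\cap U|$. For a collection $C$, let $c(C)$ be its total cost and $w(C)$ the number of uncovered elements in its union.

**Algorithm GAWW($\alpha$):**

1. **Initialization:** Close $\mathcal F$ under taking subsets. The cost of a set is the least cost of an *input set* containing it. Put $SOL=\emptyset$ and $U=E$.
2. **Iteration:** While $U\neq\emptyset$, compute two ratios.
   - $r_g$ is the minimum of $c_S/w(S)$ over sets with $w(S)>0$.
   - $r_w$ is the minimum of $(c(C)-c_X)/w(C)$ over $X\in SOL$ and collections $C$ of at most $k$ sets that cover $X$ and have $w(C)>0$. It is $\infty$ if there is no such pair.

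   If $\alpha r_g\le r_w$, add a minimizing $S$ to $SOL$ (a **greedy step**). Otherwise, take a minimizing pair and replace $X$ by $C$ (a **withdrawal step**). Update $U$.
3. Return $SOL$.

Among steps of equal ratio, minimal subsets are preferred. Consequently the inserted sets are pairwise disjoint and contain only uncovered elements and elements of the withdrawn set [7, Lemma 4].

The *price* of an element is the ratio of the step that first covers it. The prices of the covered elements add up to $c(SOL)$. We define the *time* of a step as $\min\{r_g,r_w/\alpha\}$, and let $\tau_e$ be the time of the step that first covers $e$. So $price(e)=\tau_e$ in a greedy step, and $price(e)=\alpha\tau_e$ in a withdrawal step.

Let $\rho(k,\alpha)$ be the supremum of $c(SOL)/c(OPT)$ over all instances and executions. Define $\rho_\ell(k,\alpha)$ in the same way when a step may replace up to $\ell$ sets of $SOL$ by a collection covering them. Our bounds on $\rho_\ell$ hold whatever limit is placed on the size of that collection. No price exceeds the current $r_g$, so Chvátal's argument gives $\rho_\ell(k,\alpha)\le H_k$.

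## 3 The analysis of algorithm GAWW(α)

Call $X\in SOL$ *$t$-stable* if $c(C)-c_X\ge\alpha t\,w(C)$ for every collection $C$, of any size, that covers $X$. The next proof composes two withdrawals, an idea taken from [7, Lemma 7].

**Lemma 1** *The times of the steps are positive and non-decreasing. Immediately before and immediately after a step of time $t$, every set of $SOL$ is $t$-stable.*

**Proof:** We use induction on the steps. The first step is greedy and has positive time. Since $r_g$ never decreases, stability after one step implies that the next step has no smaller time.

Consider the state before a step of time $t$, and let $C$ cover $X\in SOL$. Choose $C'\subseteq C$ of size at most $k$ that covers $X$. Then $c(C')-c_X\ge\alpha t\,w(C')$. This follows from $r_w\ge\alpha t$ if $w(C')>0$, and from the induction hypothesis otherwise. Every other $S\in C$ has $c_S\ge t\,w(S)$. Adding these inequalities shows that $X$ is $t$-stable.

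Let $w'$ count uncovered elements after the step. The sets that stay in $SOL$ remain $t$-stable because $w'\le w$. If $Y$ is added greedily and $C$ covers $Y$, then $c(C)\ge t(|Y|+w'(C))=c_Y+t\,w'(C)$.

Finally, suppose that $C_0$ replaces $X$, and that $C$ covers $Y\in C_0$. The stability of $X$, applied to $(C_0\setminus\{Y\})\cup C$, gives
$$c(C_0)-c_Y+c(C)-c_X\ge\alpha t\,(w(C_0)+w'(C)).$$
Since $c(C_0)-c_X=\alpha t\,w(C_0)$, the set $Y$ is $t$-stable. ■

We may take the sets of $OPT$ to be disjoint, and as in [7] we call them *columns*. Let $O(e)$ be the column of $e$, and let $u_O(t)=|\{e\in O:\tau_e>t\}|$. Number the elements of each column in the reverse of the order in which they are covered. The $j$-th element then has time at most $c_O/j$, and hence $t\,u_O(t)\le c_O$.

We partition $E$ into *families*. The elements covered by a greedy step start a new family. The elements first covered by a withdrawal step join the family of the withdrawn set. Let $p_F$ be the time at which family $F$ starts. For $e\in F$ define
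$$\theta_e=\left(\frac{p_F}{\tau_e}\right)^3,\qquad J_e=\tau_e^3\int_{\tau_e}^\infty\bigl(c_{O(e)}-\alpha t\,u_{O(e)}(t)-price(e)\bigr)\frac{dt}{t^4}.$$
Then $0<\theta_e\le1$, and $\theta_e=1$ if $e$ is covered greedily.

**Lemma 2** $\sum_{e\in E}\theta_eJ_e\ge0$.

**Proof:** Fix a family $F$ and $t\ge p_F$, and consider $SOL$ after all steps of time at most $t$. Its sets are $t$-stable by Lemma 1, because either the next step has a larger time or $U=\emptyset$. Cover $X\in SOL$ by the columns that meet it. Since $c_O-\alpha t\,u_O(t)\ge0$, we may count a column repeatedly, and we obtain
$$\sum_{e\in X}\bigl(c_{O(e)}-\alpha t\,u_{O(e)}(t)\bigr)\ge c_X .$$
The sets of $SOL$ inside $F$ partition $\{e\in F:\tau_e\le t\}$, and their total cost is the total price of these elements. Therefore
$$\sum_{e\in F:\ \tau_e\le t}\bigl(c_{O(e)}-\alpha t\,u_{O(e)}(t)-price(e)\bigr)\ge0 .$$
Multiply by $p_F^3/t^4$, integrate over $t\ge p_F$, and sum over the families. ■

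Put
$$\gamma_j=\frac\delta j+\frac{\delta}{3k}-\frac{\alpha(j-1)}{12kj^2},\qquad B=1+\sum_{j=2}^k\left(\frac\alpha j+\max\{0,\gamma_j\}\right).$$

**Lemma 3** *Every column $O$ satisfies $\sum_{e\in O}\bigl(price(e)+\theta_eJ_e/k\bigr)\le Bc_O$.*

**Proof:** Scale so that $c_O=1$, and denote the elements of $O$ by their numbers. Put $d_j=1/j-\tau_j\ge0$ and $f(x,z)=x-x^3/z^2$. Integration gives
$$J_j=\frac{1-price(j)}3-\frac\alpha2\sum_{i<j}f(\tau_j,\tau_i).$$
For $0<x\le z$ we have $\partial f/\partial x\le1$ and $\partial f/\partial z\le2$. Raising first $z$ and then $x$ yields $f(\tau_j,\tau_i)\ge f(1/j,1/i)-d_j-2d_i$. Moreover,
$$\frac12\sum_{i<j}f(1/j,1/i)=\frac{j-1}{3j}+\frac{j-1}{12j^2},\qquad 1-price(j)\le\delta+\alpha\left(\frac{j-1}j+d_j\right).$$
Hence
$$J_j\le\frac\delta3-\frac{\alpha(j-1)}{12j^2}+\alpha R_j,\qquad\text{where } R_j=\frac j2d_j+\sum_{i<j}d_i\ge 0. \tag{1}$$

For $j\ge2$ it follows that
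$$price(j)+\frac{\theta_jJ_j}k\le\frac\alpha j+\max\{0,\gamma_j\}+\alpha\left(\frac{R_j}k-d_j\right).$$
For a greedy step we use $\theta_j=1$ and $price(j)\le\alpha\tau_j+\delta/j$. For a withdrawal step we use $0<\theta_j\le1$ and $price(j)=\alpha\tau_j$.

For $j=1$ the left side is at most $1+\alpha(R_1/k-d_1)$. For a withdrawal step this follows from (1). For a greedy step the left side equals $1-d_1+d_1/(3k)$, which also satisfies the bound.

Summing over $j$ completes the proof, because $\sum_jR_j\le\sum_i(i/2+k-i)d_i\le k\sum_id_i$. ■

**Theorem 4** *For $k\ge2$ and $\alpha\in(0,1]$ we have $\rho(k,\alpha)\le B$. If $\delta\le\frac1{24k+17}$, then $\rho(k,\alpha)\le H_k-\delta(H_k-1)$.*

**Proof:** The first claim follows from Lemmas 2 and 3. For the second, $\gamma_j\le0$ is equivalent to $\delta(k+j/3)\le\alpha\frac{j-1}{12j}$. The assumption says that $\delta(24k+16)\le\alpha$, which is the case $j=2$. For $j\ge3$ the left side is at most $4k\delta/3\le\alpha/18$, and the right side is at least $\alpha/18$. ■

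## 4 Bad instances for algorithm GAWW(α)

We construct instances in which almost every column $O$ has times close to $c_O/k,\dots,c_O/2,c_O$. Its last element is covered greedily, and its other elements are covered by withdrawal steps.

The difficulty is to prevent the algorithm from replacing a set by the columns that meet it. A set is protected if it contains enough old elements whose columns are already fully covered, since buying those columns covers nothing new. We let the algorithm's own withdrawals pass such elements from one set to the next.

Elements will be given a *row* $r_e$, an intended time $\tau_e$, and a *value* $v_e=r_e\tau_e$. A column will consist of elements of a common value. The following lemma forms the columns. It uses the standard fact that large boxes in $\mathbb Z^d$ are almost invariant under translation, that is, they are Følner sets [4].

**Lemma 5** *Let $A$ be a finite set of labelled elements with positive rational values, and let $\epsilon>0$. There are finitely many positive rational factors, with sum 1, such that the disjoint union of the copies of $A$ scaled by these factors has the following property. Let $P$ be any set of labels, each of total value at most $W$ in $A$. Then the elements with labels in $P$ can be partitioned into groups, each with a common value and distinct labels, so that the common values add up to at most $(1+\epsilon)W$.*

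**Proof:** Let $V$ be the set of values. Let $\Gamma$ consist of the integers $\prod p^{a_p}$ with $0\le a_p<M$, where $p$ ranges over the primes occurring in members of $V$. For large $M$, the product set satisfies $|\Gamma V|\le(1+\epsilon)|\Gamma|$.

Let $Z$ be a common multiple of $\Gamma$. For each $s\in\Gamma$, take $Z/s$ copies of $A$ scaled by $s$. An element $e\in A$ has at most $Zv_e/v$ copies of value $v$. So each label in $P$ occurs at most $ZW/v$ times with value $v$, and at most $ZW/v$ groups of this value suffice. The common values add up to at most $ZW|\Gamma V|$. Finally, divide all factors by their sum $Z|\Gamma|$. ■

For the rest of this section assume $k\ge900$ and $\delta\le\frac1{24k+17}$. Put
$$h=\lceil H_k\rceil-1,\qquad m=16h,\qquad q=23/20 .$$
Then $h\ge7$, $\delta\le\frac1{4h}$ and $128h\le k$. The last inequality is immediate for $h=7$, and for $h\ge8$ it follows from $k>e^{h-1}$.

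**The gadget.** Fix $N\ge8$. For integers $2\le i\le k$ and $14h\le j<15h$, the gadget $G(i,j)$ consists of $m$ identical *strands*. Each strand has the following elements.

| element | row | time | value |
|---|---|---|---|
| $a_n$ $(1\le n\le N)$ | $2$ | $q^{-n}$ | $2q^{-n}$ |
| $b$ | $j$ | $1$ | $j$ |
| $z$ | $i$ | $j+1$ | $i(j+1)$ |

It also has eight *seed elements* $a_{N+1},\dots,a_{N+8}$. They have no row or value, and their time is $t_0=\frac5{12}\alpha q^{-N}$.

Each set $S$ of the gadget has a *nominal cost* $\kappa_S$, and its cost is $\alpha\kappa_S$. The sets are as follows.

- For $0\le n\le N$, the set $Y_n$ contains $a_{n+1},\dots,a_{n+8}$ of all strands. Its nominal cost is $\frac{10}3mq^{-n}$. We call $Y_N$ the *seed*.
- For $1\le n\le N$, the set $D_n$ contains $a_{n+8}$ of all strands. Its nominal cost is $\frac12mq^{-n}$.
- Divide the strands into four classes of size $4h$. A *slice* contains $a_1,\dots,a_8,b$ of the strands of one class. Its nominal cost is $\frac{13}3\cdot4h$.
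- A *leaf* contains $a_1,\dots,a_8,b,z$ of one strand. Its nominal cost is $j+\frac{16}3$, which is at most $16h$.

All these sets have at most $8m\le k$ elements. The *schedule* of the gadget is:

1. At time $t_0$, add $Y_N$ greedily.
2. For $n=N,\dots,1$, at time $q^{-n}$ replace $Y_n$ by $Y_{n-1}$ and $D_n$.
3. At time $1$, replace $Y_0$ by the four slices.
4. At time $j+1$, replace each slice by its $4h$ leaves.

The greedy step has ratio $t_0$, and every withdrawal scheduled at time $t$ has ratio $\alpha t$. For item 2 this is the identity $\frac{10}3(q-1)+\frac12=1$.

A *moment of time $t$* is a state in which all steps scheduled before $t$ have been performed, and none scheduled after $t$ has been.

**Lemma 6** *At a moment of time $t$, every set $S\ne Y_N$ of the gadget satisfies $t\,w(S)<\alpha\kappa_S$.*

**Proof:** If $t\le t_0$, this follows from $\kappa_S/|S|>\frac5{12}q^{-N}$. Let $t>t_0$ and $w(S)>0$. We use $\alpha>0.9$ and the bound $sq^{-s}\le1/(e\ln q)<2.64$.

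- If $S=Y_n$ has $s$ uncovered elements per strand, then $t\le q^{-n-s}$, so $t\,w(S)<2.64\,mq^{-n}$.
- If $S=D_n$, then $t\,w(S)\le mq^{-n-8}<0.33\,mq^{-n}$.
- If a slice has $s$ uncovered elements per strand, then $t\le q^{1-s}$, so $t\,w(S)<3.04\cdot4h$.
- For a leaf, $t\,w(S)\le j+1$. On the other hand, $\alpha\kappa_S\ge j+\frac{16}3-16h\delta>j+1$. ■

For a covered element $e$ that is not a seed element, define its *slack* by
$$\sigma_e(t)=v_e-t\min\{r_e-1,\lfloor v_e/t\rfloor\}\ge0 .$$
It equals $v_e$ when $t>v_e$. In row 2 it equals $v_e-t$ when $t\le v_e$.

**Lemma 7** *Let $X$ be a set of the gadget that is in $SOL$ at a moment of time $t$. There are weights $y_e\ge0$ on $X$, with $y(X)=\kappa_X$, such that*

(a) *$y_e\le\sigma_e(t)$ for every non-seed element $e\in X$;*

(b) *$y(S\cap X)+t\,w(S)\le\kappa_S$ for every set $S$ of the gadget.*

**Proof:** The seed is already covered. By Lemma 6, it suffices to check (b) for sets $S\ne X$ that meet $X$.

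• *Assume that $X=Y_n$.* We work per strand, in units of $q^{-n}/300$. Then $\kappa_X=1000$ and $t\le300$. If $X$ has non-seed elements, then also $t\ge300/q>260$. Give $a_{n+s}$ the weight $y_s$ in the table below. If it is not a seed element, its value is $600q^{-s}$.

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $y_s$ | 220 | 153 | 94 | 43 | 0 | 170 | 170 | 150 |
| lower bound on the slack | 221 | 153 | 94 | 43 | 0 | 259 | 225 | 196 |
| $y_{s+1}+\dots+y_8$ | 780 | 627 | 533 | 490 | 490 | 320 | 150 | |
| $\lfloor1000q^{-s}\rfloor$ | 869 | 756 | 657 | 571 | 497 | 432 | 375 | |
| $y_1+\dots+y_{8-s}+300s$ | 1150 | 1280 | 1410 | 1710 | 1967 | 2173 | 2320 | |
| $\lfloor1000q^{s}\rfloor$ | 1150 | 1322 | 1520 | 1749 | 2011 | 2313 | 2660 | |

The weights add up to 1000, and the first two lines give (a). The next two lines give (b) for $Y_{n+s}$, which has no uncovered elements. The last two give (b) for $Y_{n-s}$, which has $s$ uncovered elements per strand. For $D_{n-s}$ with $0\le s\le7$, condition (b) reads $y_{8-s}\le150q^s$, and this holds.

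On each of its strands, a slice or a leaf extends $Y_0$ by one or two elements. Each added element raises the nominal cost per strand by its own time, which is at least $t$. So (b) for these sets follows from (b) for $Y_0$.

• *Assume that $X=D_n$.* Give each element the weight $q^{-n}/2$. If it is not a seed element, its value $2q^{-n-8}$ is larger than this weight and smaller than $q^{-n}\le t$. So (a) holds. The other sets meeting $X$ are among $Y_n,\dots,Y_{n+7}$. They are fully covered and have nominal cost above $1.25\,mq^{-n}$.

• *Assume that $X$ is a slice,* so $1\le t\le j+1$. In each strand, $a_5,\dots,a_8$ have values below 1, and their total slack exceeds $3.26$. If $t>2q^{-4}$, then $a_4$ has slack $2q^{-4}>1.14$. Otherwise $a_1,a_2,a_3$ have total slack at least $\sum_{s=1}^3(2q^{-s}-2q^{-4})>1.13$.

In both cases the total exceeds $13/3$. So we can place weight $13/3$ on each strand subject to (a). For a leaf, (b) reads $13/3+t\le j+16/3$, which holds. The sets $Y_0,\dots,Y_7$ are fully covered and have nominal cost above $1.25m=20h>\kappa_X$.

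• *Assume that $X$ is a leaf,* so $t\ge j+1$. Then $b$ has slack $j$, and $a_1,\dots,a_8$ have total slack above 8. So we can place weight $j+16/3$ subject to (a). The other sets meeting $X$ are its slice and $Y_0,\dots,Y_7$. They are fully covered and have nominal cost above $16h\ge\kappa_X$. ■

**The instance.** Take disjoint gadgets, each scaled by a positive factor that multiplies its times, values and costs. Partition their non-seed elements into groups, each with a common value and distinct rows. To a group of value $v$, add a new element of row 1 and time $v$. The enlarged group is a *column* of cost $(1+\epsilon)v$. The new element also forms a singleton of cost $v$, scheduled to be added greedily at time $v$.

The input sets are the gadget sets, the columns and these singletons. Inside one gadget, elements of equal value have equal rows. Hence a column meets each gadget at most once.

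**Lemma 8** *GAWW($\alpha$) can perform exactly the scheduled steps, in order of time, with greedy steps first among steps of equal time.*

**Proof:** Closing $\mathcal F$ under subsets does not change the costs of the scheduled sets. For singletons this is clear. A gadget set lies in no column, and by Lemma 7(b) it lies in no cheaper gadget set.

Suppose that the schedule has been followed so far, and that its next step has time $t$. The uncovered elements of a column of value $v$ have rows at most $v/t$, so its ratio exceeds $t$. An uncovered seed or singleton has ratio equal to its scheduled time. All other gadget sets have ratio above $t$ by Lemma 6. Thus $r_g\ge t$, and only the pending greedy steps of time $t$ have ratio $t$.

Next we show that $r_w\ge\alpha t$. Let $X\in SOL$ be a gadget set, with weights $y$ from Lemma 7. Every input set $S$ satisfies
$$c_S\ge\alpha\bigl(y(S\cap X)+t\,w(S)\bigr). \tag{2}$$
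For sets of the same gadget this is (b), and for sets disjoint from $X$ it follows from $r_g\ge t$. A column meeting $X$ in $e$ has at most $\min\{r_e-1,\lfloor v_e/t\rfloor\}$ uncovered elements, so for it (2) follows from (a).

Inequality (2) passes to the subsets added at initialization. Summing it over a cover $C$ of $X$ gives $c(C)\ge c_X+\alpha t\,w(C)$. The same conclusion holds when $X$ is a singleton, because every set containing $X$ is fully covered and costs at least $c_X$.

If a greedy step of time $t$ is pending, then $\alpha r_g=\alpha t\le r_w$, and the algorithm can take it. Otherwise the scheduled withdrawal has ratio $r_w=\alpha t<\alpha r_g$.

It remains to check that this withdrawal uses minimal subsets. The inserted sets are disjoint, so only new elements could be deleted, and at least one new element must remain. After such a deletion:

- What remains of $Y_{n-1}$ lies in no other input set.
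- What remains of a slice lies in no other input set except possibly $Y_0$, which is more expensive.
- What remains of a leaf lies in no other input set except possibly its slice, which is more expensive.

So a deletion leaves the cost unchanged and strictly increases the ratio. ■

**Theorem 9** *Let $k\ge900$ and $\alpha=1-\delta$, where $0\le\delta\le\frac1{24k+17}$. Then*
$$\rho(k,\alpha)=H_k-\delta(H_k-1).$$
*In particular, $\rho(k,1-k^{-3})=H_k-(H_k-1)/k^3$ and $\rho(k,1)=H_k$.*

**Proof:** The upper bound is Theorem 4. For the lower bound, we first combine gadgets so that the times in each row $r\ge2$ add up to $1/r$.

Given rationals $x_2,\dots,x_k\ge0$ with sum $x$, take each $G(i,j)$ scaled by $\frac{x_i}{hm(j+1)}$, omitting it if $x_i=0$. The elements $z$ contribute total time $x_r$ to row $r$. The other non-seed elements contribute $xA_r$, where $A_r$ does not depend on the $x_i$:

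- For $14h\le r<15h$, we have $A_r=\frac1{h(r+1)}$.
- Since $\sum_{n\ge1}q^{-n}=20/3$, we have $A_2<\frac{20}{3\cdot14h}<\frac1{2h}$.
- In all other rows, $A_r=0$.

Thus $A_r\le\frac1{hr}$ for all $r$. Choose
$$x=\frac{H_k-1}{1+\sum_rA_r}\le h,\qquad x_r=\frac1r-xA_r\ge0 .$$
These $x_r$ do add up to $x$. Each row $r\ge2$ now has total time $1/r$, and hence total value 1. The seeds cost at most $\frac{10}3q^{-N}\frac{x}{14h}\le q^{-N}$ in total.

Apply Lemma 5 to the non-seed elements, with rows as labels and $W=1$, scaling the whole gadgets by the resulting factors. The totals above are unchanged. The values of the groups add up to at most $1+\epsilon$. They add up to at least 1, as a single row shows.

Form the instance from these groups. By Lemma 8, the algorithm can pay at least 1 for row 1, and $\alpha/r$ for each row $r\ge2$. The columns and the seeds form a cover. Therefore
$$\rho(k,\alpha)\ge\frac{1+\alpha(H_k-1)}{(1+\epsilon)^2+q^{-N}} .$$
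Let $\epsilon\to0$ and $N\to\infty$. ■

## 5 Bad instances for every α and any number of withdrawals

In the instances of this section the algorithm never withdraws a set. We handle several simultaneous withdrawals by means of large girth, which [6, Section 6] uses for the same purpose in local search.

A *pattern* is a list of at most $k$ positive integers in which, for every $x>0$, at most $x$ entries are at most $x$. Equal entries in different positions are regarded as distinct.

A *block* $X$ is a set of between 2 and $k$ elements with a common rational time $p$. Its cost is $p|X|$. Each element $e$ is labelled by an entry of some pattern. This entry is its row $r_e$, and its value is $v_e=r_ep$. Put
$$n_e(t)=v_e-\alpha t\cdot\bigl(\text{the number of entries of its pattern that are at most } v_e/t\bigr).$$
By the definition of a pattern, $n_e(t)\ge\delta v_e$ and $n_e(t)\ge v_e\bmod t$. The block is *safe* if
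$$\sum_{e\in X\setminus\{e'\}}n_e(t)\ge p|X|\qquad\text{for all } t\ge p \text{ and } e'\in X.$$
Safety is preserved by scaling.

**Lemma 10** *Let finitely many patterns $P$ have weights $W_P$ with sum 1. Consider finitely many disjoint safe blocks in which each entry of each $P$ labels elements of total value at most $W_P$. Then, for every $\ell$, $\rho_\ell(k,\alpha)$ is at least the total cost of the blocks.*

**Proof:** Apply Lemma 5, grouping the elements of each pattern separately. Make each group of value $v$ a column of cost $(1+\epsilon)v$. The columns cost at most $(1+\epsilon)^2$ in total, and the total cost of the blocks is unchanged.

View the elements as the edges of a bipartite multigraph on the blocks and the columns. Replace it by a finite covering graph of girth greater than $2\ell$. This multiplies both total costs by the same factor.

The following standard construction gives such a cover. Take one copy of each vertex for every vector in $\mathbb Z_2^{E}$, and let crossing edge $e$ flip coordinate $e$. A cycle in this cover projects to a closed non-backtracking walk that uses each edge an even number of times. So the girth at least doubles, and we can repeat.

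We claim that the algorithm can add the blocks greedily in order of time. Let $t$ be the time of the next block. Every column has ratio above $t$, so $r_g=t$, and the next block is a minimal set attaining it. Every input set $S$ has non-negative *net cost* $c_S-\alpha t\,w(S)$, and the column of $e$ has net cost at least $n_e(t)$.

Consider a withdrawal of at most $\ell$ blocks. Enlarge the inserted sets to the input sets that determine their costs. It suffices to show that the total net cost of these input sets is at least the cost of the withdrawn blocks. A block that is both withdrawn and inserted cancels.

For each remaining withdrawn block, all its columns are inserted. By the girth condition, these blocks and their columns form a forest. Root each tree. All but at most one of the columns of a block are its children, and by safety their net costs pay for the block. No column has two parents. Hence $r_w\ge\alpha t$, and the greedy step is taken.

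Letting $\epsilon\to0$ proves the lemma. ■

**Theorem 11** *Let $k\ge63$, $\ell\ge1$ and $\alpha=1-\delta\in(0,1]$. Then $\rho_\ell(k,\alpha)\ge H_k-9H_k/k$. If $\delta\ge2H_k/k$, then $\rho_\ell(k,\alpha)=H_k$.*

**Proof:** We begin with the second claim, using the single pattern $(1,\dots,k)$. Let $n=k\cdot k!$, and take $n/r$ elements of row $r$ and time 1, for each $r\le k$. Sort them by row and deal them cyclically into $nH_k/k$ blocks of size $k$.

The total values of these blocks differ by at most $k$, and their average is $k^2/H_k$. After deleting any one element, a block therefore retains value at least $k^2/H_k-2k\ge k^2/(2H_k)$. Since $n_e(t)\ge\delta v_e$, the blocks are safe. Scale them by $1/n$ and apply Lemma 10.

For the first claim, put $k'=\lfloor k/4\rfloor$ and $\eta=6H_k/k<1$. We use two patterns:

- $(1,\dots,k)$, with weight $1-\eta$;
- $(1,\dots,k')$ followed by $k-k'$ entries equal to $2k$, with weight $\eta$.

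Call the elements of row $2k$ *guards*. We will give row $r$ total time $T_r=1/r$ for $r\le k'$, and $T_r=(1-\eta)/r$ for $k'<r\le k$.

Set $T_{k+1}=0$. For $2\le j\le k$, take the list of rows $(1,1,2,\dots,j)$ with weight $T_j-T_{j+1}>0$. Row $r$ then has total weight $T_r$. Cut each list into *pieces*, which inherit its weight. The first piece is $(1,1,2,\dots,j')$ with $2\le j'\le5$, and the others consist of four consecutive integers.

From a piece of size $s$ and weight $\omega$, build one block as follows. Take $\lfloor(k-2)/s\rfloor$ copies of the piece, giving $n$ elements with $k-7\le n\le k-2$. Add two guards, and give the block time $\omega/n$. Row $r$ now has total time $T_r$.

To check safety, scale the time of a block to 1.

• *Assume that $1\le t\le4$.* A guard has $n_e(1)\ge2k-k$, and $n_e(t)\ge2k-4k'\ge k$ for $1<t\le4$. So either guard alone suffices.

• *Assume that $t>4$.* The residues modulo $t$ of four consecutive integers are at distance at least 1 from each other. In increasing order, they are therefore at least $0,1,2,3$. Also, $r\bmod t=r$ for $r\le4$. It follows that the average of $\min\{3,r\bmod t\}$ on every piece is at least $4/3$. After deleting one element, the sum of the $n_e(t)$ is at least $4n/3-3\ge n+2$.

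It remains to assign labels; the safety argument holds for every assignment consistent with the rows. A block may be replaced by several copies whose times add up to its time, and these copies may be labelled differently. We can therefore divide each row $r\le k'$ between the two patterns in proportions $1-\eta$ and $\eta$. We can also divide the guards evenly among their $k-k'\ge3k/4$ entries.

The guards have total time at most $2H_k/(k-7)$. So each of their entries receives value at most $\frac{16H_k}{3(k-7)}$, which is at most $\eta$ for $k\ge63$. Lemma 10 now gives
$$\rho_\ell(k,\alpha)\ge\sum_{r=1}^kT_r\ge H_k-\eta\ln\frac{k}{k'}\ge H_k-\frac{9H_k}k,$$
where we used $k/k'\le4.2$. ■

Combining Theorem 11 with Theorem 4 at $\delta=\frac1{25k}$, we obtain the limit of the method.

**Corollary 12** *For every $k\ge63$,*
$$H_k-\frac{9H_k}{k}\ \le\ \inf_{\ell\ge1,\ 0<\alpha\le1}\rho_\ell(k,\alpha)\ \le\ H_k-\frac{H_k-1}{25k}.$$

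## 6 Discussion

For large $k$, single withdrawals improve on the greedy algorithm only when $\alpha$ lies in a narrow range. The saving is zero at $\delta=0$ and grows linearly until $\delta$ is of order $1/k$. It is zero again once $\delta\ge2H_k/k$. We have not determined the exact ratio between $\delta=\frac1{24k+17}$ and $\delta=2H_k/k$, nor the best constant in Corollary 12.

The restriction $k\ge900$ comes from the size of the gadget, which we did not optimize. For the algorithm of [7], the upper bound $H_k-(H_k-1)/k^3$ holds for all $k\ge6$, and it would be interesting to find the least $k$ for which it is tight. For $k=3$, Theorem 4 gives only $1.829$, so we do not close the gap to the example of [7].
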